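\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts}
\usepackage{amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}

\title{When Is a Pseudoconvex Function Determined by Its Intervals of Monotonicity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous pseudoconvex function splits every straight line into three parts, on which it decreases, is constant and increases. We ask when these splittings determine the function locally, up to an increasing change of scale. Let $\om_1\le\om_2$ be concave moduli of continuity. We prove that, in every dimension $n\ge2$, there are inequivalent pseudoconvex functions with these moduli and with the same splittings if and only if $\om_1(s^2)/s$ is bounded away from zero near the origin and, for some $c,C>0$,
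\[
\int_0^r\frac{ds}{\om_2(s^2)}\le C\exp\Big(-c\int_r^1\frac{ds}{\om_1(s^2)}\Big),\qquad 0<r\le1 .
\]
In particular, the splittings determine a function among those with modulus $\om$ exactly when $\int_0^1ds/\om(s^2)$ diverges. This holds for $\sqrt t\,\log(1/t)$ and fails for every higher power of the logarithm. Further consequences are given.
\end{abstract}

\section{Introduction}

Pseudoconvexity goes back to Tuy \cite{tuy64} and Mangasarian \cite{man65}, and Diewert \cite{die81} studied it by means of Dini derivatives. Ivanov \cite{iva18} described the lower semicontinuous functions of one variable that are pseudoconvex with respect to the lower Dini derivative. Such a function strictly decreases, stays at its minimum and then strictly increases, and its only stationary points are the minimizers. A pseudoconvex function of several variables therefore splits every line into three parts.

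The splittings are precisely the information that exact line searches give about a function. They are unaffected by an increasing change of scale, and it is natural to ask whether anything else is lost.

The closest earlier work belongs to consumer theory, where the same information appears as the family of supporting hyperplanes of the level sets. Mas-Colell \cite{mas77} showed that two different continuous convex preferences may generate the same demand, and that a Lipschitz condition on the preference rules this out. Hosoya \cite{hos22} obtained uniqueness from a Lipschitz condition on the demand. The related problem of finding a quasiconvex function with prescribed normals is treated by De Pascale and Pegon \cite{dep26}. In dynamics, Bonatti and Franks \cite{bon04} constructed a H\"older vector field that is tangent to many foliations.

Here we find the exact boundary between uniqueness and nonuniqueness for an arbitrary pair of moduli of continuity $\om_1\le\om_2$ (Theorem \ref{th1}). The boundary does not depend on the dimension, and the two moduli enter it in different ways. For example, put $L=\log(1/t)$ and let $p,q\in(0,1)$. A function with modulus $\sqrt t\,L^p$ can share its splittings with an inequivalent function with modulus $\sqrt t\,\exp(L^q)$ if and only if $p+q\ge1$.

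The main step is Lemma \ref{lem2}. It shows that if the level sets of two such functions cross, then the regularity of the first forces the second to concentrate its variation at an exponential rate. Its proof uses a discrete form of Riesz's rising sun argument and a count of gaps in the spirit of Besicovitch and Taylor \cite{bes54}. Our examples rest on a known device: the solutions of a scalar differential equation can be delayed on a Cantor set of equilibria (see Beck \cite{bec73}). What is new in them is the choice of the Cantor set, which matches the necessary condition exactly.

\section{Complete characterization of the determining pairs of moduli}

Throughout, $\Omega\subseteq\R^n$ is a nonempty open convex set, $n\ge2$, and $|A|$ is the length of an interval $A$. A function $f:\Omega\to\R$ is \emph{pseudoconvex} if $f(z')<f(z)$ implies
\[
\liminf_{t\to+0}t^{-1}\big[f(z+t(z'-z))-f(z)\big]<0 .
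\]
It is \emph{strictly pseudoconvex} if this inequality holds whenever $z'\ne z$ and $f(z')\le f(z)$.

We use two facts about a continuous pseudoconvex function $f$. First, its sublevel sets are convex, and
\begin{equation}\label{ssq}
f(z')<f(z)\quad\Rightarrow\quad f(z+t(z'-z))<f(z)\quad\text{for all }t\in(0,1]
\end{equation}
(see \cite{die81} and \cite[Theorem 3]{iva18}). Second, the domain of each restriction $t\mapsto f(z+tv)$ is the union of three consecutive disjoint intervals $I_-$, $\hat I$, $I_+$, some of which may be empty. Here $\hat I$ is the set of minimizers of the restriction, which strictly decreases on $I_-$ and strictly increases on $I_+$ \cite[Theorem 1]{iva18}. We say that two functions have \emph{the same splittings} if these triples coincide for all $z\in\Omega$ and $v\ne0$. Put
\[
D_f(z)=\{v\in\R^n\mid f(z+tv)<f(z)\text{ for all sufficiently small }t>0\}.
\]

\begin{proposition}\label{pr1}
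For continuous pseudoconvex functions $f,g:\Omega\to\R$ the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ and $g$ have the same splittings;
\item[(ii)] $D_f(z)=D_g(z)$ for all $z\in\Omega$;
\item[(iii)] $f$ and $g$ have the same minimizers on every closed segment in $\Omega$.
\end{enumerate}
In this case they also have the same global minimizers.
\end{proposition}
\begin{proof}
We have $t\in I_-$ iff $v\in D_f(z+tv)$, and $t\in I_+$ iff $-v\in D_f(z+tv)$. Hence (i) and (ii) are equivalent. By \eqref{ssq}, a point $z$ of a convex set $S\subseteq\Omega$ minimizes $f$ on $S$ iff $S-z$ does not meet the cone $D_f(z)$. This gives the remaining claims.
\end{proof}

A \emph{modulus} is a continuous, concave, strictly increasing function $\om$ on $[0,\infty)$ with $\om(0)=0$. It satisfies $\om(\lambda t)\le\lambda\om(t)$ for $\lambda\ge1$. We write $f\in C^\om(\Omega)$ if on every compact subset of $\Omega$ we have $|f(z)-f(z')|\le C\om(|z-z'|)$ for some constant $C$.

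\begin{definition}
Two functions $f$, $g$ with the same splittings are \emph{locally equivalent} if every point that is not a global minimizer has a neighborhood in which $f(z')<f(z)\iff g(z')<g(z)$. A pair of moduli $(\om_1,\om_2)$ is \emph{determining} if any two pseudoconvex functions $f\in C^{\om_1}(\Omega)$ and $g\in C^{\om_2}(\Omega)$ with the same splittings are locally equivalent.
\end{definition}

The definition has to be local, since doubling the function $z_1^2$ on the half-space $z_1>0$ does not change its splittings. We return to global equivalence in Theorem \ref{th4}.

We begin by reducing the problem to two families of plane curves.

\begin{definition}
A \emph{crossing system} for $(\om_1,\om_2)$ consists of compact intervals $A_0$, $B_0$ of positive length, functions $F_a,G_b:\R\to\R$ for $a\in A_0$, $b\in B_0$, and a bounded function $\xi:A_0\times B_0\to\R$, such that:
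\begin{enumerate}
\item[(C1)] $\xi(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$;
\item[(C2)] $|F_a(x)-G_b(x)|\le(x-\xi(a,b))^2$ for all $a$, $b$, $x$;
\item[(C3)] if $a<a'$ and $b<b'$, then $F_a<F_{a'}$, $G_b<G_{b'}$, and for all $x$
\[
a'-a\le\om_1\big(F_{a'}(x)-F_a(x)\big),\qquad b'-b\le\om_2\big(G_{b'}(x)-G_b(x)\big).
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem1}
If the pair $(\om_1,\om_2)$ is not determining, then it has a crossing system.
\end{lemma}
\begin{proof}
Let $f\in C^{\om_1}(\Omega)$ and $g\in C^{\om_2}(\Omega)$ be pseudoconvex with the same splittings. Suppose that local equivalence fails at a point $z_0$, which is not a minimizer.

\smallskip
1) {\em Near $z_0$ the level sets are convex graphs, tangent wherever they meet.}
Choose orthonormal coordinates $z=(w,y)\in\R^{n-1}\times\R$ such that $z_0=0$ and $(0,1)\in D_f(0)=D_g(0)$. We may assume that $f(0)=g(0)=0$. Both functions are negative at some point $(0,y_1)$ with $y_1>0$. By continuity there is a cylinder $V=\{|w|\le\rho,\ |y|\le\eta\}\subset\Omega$, with $\eta<y_1$, on which $f(w,y_1)<f(w,y)$ and $g(w,y_1)<g(w,y)$. By \eqref{ssq}, both functions strictly decrease in $y$ on $V$. After multiplying them by positive constants, we may assume that they have the moduli $\om_1$ and $\om_2$ on $V$ with $C=1$.

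Decrease $\rho$ so that, for some $\varepsilon>0$, both functions are less than $-\varepsilon$ on the top of $V$ and greater than $\varepsilon$ on its bottom. For $|a|,|b|<\varepsilon$ and $|w|<\rho$, the equations $f=-a$ and $g=-b$ define graphs $y=P_a(w)$ and $y=Q_b(w)$ in $V$. The functions $P_a$, $Q_b$ are convex, because the sublevel sets are convex. They depend continuously on $a$, $b$ and satisfy the inequalities in (C3). In terms of directional derivatives,
\[
D_f(w,P_a(w))=\{(v,\lambda)\mid\lambda>P_a'(w;v)\},
\]
and similarly for $g$. By Proposition \ref{pr1},
\begin{equation}\label{tan}
P_a(w)=Q_b(w)\quad\Rightarrow\quad P_a'(w;\cdot)=Q_b'(w;\cdot).
\end{equation}

2) {\em Some of the graphs cross.}
Suppose that $P_a\equiv Q_b$ whenever these functions agree at one point. Then, for $z,z'$ near $0$, both inequalities $f(z')<f(z)$ and $g(z')<g(z)$ say that $z'$ lies above the common graph through $z$. This contradicts the choice of $z_0$.

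Hence some difference $P_a-Q_b$ vanishes at one point and not at another. Changing $b$ slightly, we find points $w^0$, $w^1$ at which it is negative and positive, respectively. These signs persist for $(a,b)$ in a rectangle $A_0\times B_0$. For $u\in[0,1]$ put
\[
p_a(u)=P_a(w^0+u(w^1-w^0)),\qquad q_b(u)=Q_b(w^0+u(w^1-w^0)).
\]
These functions have a common Lipschitz constant $M$, since they are convex and uniformly bounded on a larger interval.

\smallskip
3) {\em We regularize the graphs.}
Consider the Moreau envelopes
\[
F_a(x)=\min_{0\le u\le1}\Big[p_a(u)+\frac{(x-u)^2}2\Big],\qquad
G_b(x)=\min_{0\le u\le1}\Big[q_b(u)+\frac{(x-u)^2}2\Big].
\]
The minimizers $u_a(x)$ and $v_b(x)$ are unique, nondecreasing and $1$-Lipschitz in $x$, and $F_a'(x)=x-u_a(x)$, $G_b'(x)=x-v_b(x)$; see \cite{mor65}. Thus $F_a'-G_b'$ is $1$-Lipschitz. Condition (C3) holds, because $F_{a'}(x)-F_a(x)\ge p_{a'}(u)-p_a(u)$ for $u=u_{a'}(x)$, and likewise for $G$.

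Both minimizers equal $0$ at $x=-M$ and $1$ at $x=M+1$. So $F_a-G_b$ is negative at the first point and positive at the second. Let $\xi(a,b)$ be its least zero in $[-M,M+1]$. Then (C1) holds.

Condition (C2) follows from Taylor's formula, once we show that $u=u_a(x)$ and $v=v_b(x)$ coincide for $x=\xi(a,b)$. Assume that $u<v$, the other case being symmetric. The two minimal values are equal and the minimizers are unique, so $p_a(u)<q_b(u)$ and $p_a(v)>q_b(v)$. Hence $p_a(s)=q_b(s)$ for some $s\in(u,v)$. By \eqref{tan}, the two functions have the same right derivative $\lambda$ at $s$. The expressions being minimized are strictly convex. Therefore $s>u$ gives $\lambda+s-x>0$, while $s<v$ gives $\lambda+s-x<0$. This is a contradiction.
\end{proof}

In a crossing system, a \emph{cell of size $r>0$} is a product $A\times B\subseteq A_0\times B_0$ of intervals of positive length, on which all values of $\xi$ lie in a closed interval of length $r$. Its \emph{rates} are $\alpha=|A|/r$ and $\beta=|B|/r$.

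\begin{lemma}\label{lem2}
Let a crossing system have a cell of size $r$ with rates $\alpha$, $\beta$. Then:
\begin{enumerate}
\item[(i)] $\om_1(s^2)\ge\alpha s/8$ for $0<s\le r$;
\item[(ii)] for every $r_*\in(0,r]$ there is a cell of size at least $r_*$ whose rates satisfy
\[
\log_2\frac{\alpha'\beta'}{\alpha\beta}\ \ge\ \frac{\alpha}{724}\int_{r_*}^r\frac{ds}{\om_1(s^2)}-2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A\times B$ be the cell. Make increasing affine changes of $a$, $b$ and $x$, the last with ratio $1/r$, and divide $F_a$ and $G_b$ by $r^2$. In this way we arrange that $A$ has endpoints $0$ and $2$, that $|B|=1$, and that $0\le\xi\le1$ on $A\times B$. Conditions (C1) and (C2) are preserved. The part of (C3) that concerns $F$, which is the only part we use, holds with
\[
\om(t)=2\om_1(r^2t)/|A|.
\]
For $d_*=r_*/r$ we have
\begin{equation}\label{scale}
\int_{d_*}^1\frac{ds}{\om(s^2)}=\frac\alpha2\int_{r_*}^r\frac{ds}{\om_1(s^2)} .
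\end{equation}

1) {\em We introduce a density that detects cells.}
For $0<x\le1$ and $1<t<2$ put
\[
B(x,t)=\{b\in B\mid\xi(t-x,b)\le x\},\qquad B(0,t)=\emptyset .
\]
These sets are initial segments of $B$. The function $U(x,t)=|B(x,t)|$ is monotone in $t$, and $U(0,t)=0$, $U(1,t)=1$.

Suppose that $x<x'$ and $U(x,t)<U(x',t)$. By (C1), the values of $\xi$ on
\begin{equation}\label{cell}
[t-x',t-x]\times\big(B(x',t)\setminus B(x,t)\big)
\end{equation}
lie in $[x,x']$. So this rectangle is a cell of size $x'-x$. Applying (C2) twice, with the same $b$ from its second factor, we get
\begin{equation}\label{thin}
F_{t-x}(x')-F_{t-x'}(x')\le2(x'-x)^2 .
\end{equation}

For a square $S=[x,x+d]\times T\subseteq[0,1]\times[1,2]$ define
\[
m(S)=\frac1{d^2}\int_T\big(U(x+d,t)-U(x,t)\big)\,dt .
\]
This number may be negative. If it is positive, then \eqref{cell}, for a suitable $t$, is a cell of size $d$ whose first rate is $1$ and whose second rate is at least $m(S)$.

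If $S$ is divided into equal squares, then $m(S)$ is the mean of their values of $m$. The whole square has $m=1$. Hence for every $d=2^{-k}$, $k\ge0$, some square of side $d$ has $m\ge1$. By \eqref{thin} and (C3),
\begin{equation}\label{basic}
d\le\om(2d^2)\le2\om(d^2),\qquad d=2^{-k}.
\end{equation}
This says that $\om_1(r^2d^2)\ge\alpha rd/4$, and (i) follows by monotonicity.

\smallskip
2) {\em Let a square $S$ of side $d$ with $m(S)>0$ be divided into $N^2$ squares of side $\delta=d/N$, where $N\ge4$. If all of them have $m\le2m(S)$, then}
\begin{equation}\label{360}
\int_\delta^d\frac{ds}{\om(s^2)}\le360 .
\end{equation}
Write the small squares as $[x_{i-1},x_i]\times[t_l-\delta,t_l]$, where $1\le i,l\le N$, and put
\[
W_l(i)=\frac1{\delta^2}\int_{t_l-\delta}^{t_l}U(x_i,t)\,dt,\qquad 0\le i\le N .
\]
Then
\[
W_l(i)-W_l(i-1)\le2m(S),\qquad\sum_l\big(W_l(N)-W_l(0)\big)=N^2m(S).
\]
Call a pair $(l,i)$ with $i\ge1$ a \emph{record} if $W_l(i)>W_l(j)$ for all $j<i$. The running maximum of $W_l$ grows only at records, and each time by at most $2m(S)$. So there are at least $N^2/2$ records. At most $N^2/4$ of them have $i\le N/4$. We can therefore fix $i>N/4$ such that the set
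\[
E=\{t_l-x_i\mid(l,i)\text{ is a record}\}
\]
has at least $N/4$ points. Note that $i\ge2$. Put $\ph(a)=F_a(x_i)$.

Let $a=t_l-x_i\in E$, let $k$ be an integer with $1\le k\le i-1$, and let $j=i-k-1$. Since $W_l(i)>W_l(j)$, there is $t\in(t_l-\delta,t_l)$ with $U(x_i,t)>U(x_j,t)$. The interval $[t-x_i,t-x_j]$ contains $[a,a+k\delta]$, so \eqref{thin} gives
\begin{equation}\label{quad}
\ph(a+k\delta)-\ph(a)\le2(k+1)^2\delta^2\le8(k\delta)^2 .
\end{equation}
For $k=1$ we obtain from (C3) that $\delta\le8\om(\delta^2)$.

Denote by $\gamma_1,\gamma_2,\dots$ the distances between consecutive points of $E$. They are multiples of $\delta$, and their sum is less than $d$. Since $i\delta>d/4$, at most three of them exceed $(i-1)\delta$. Across each of the other gaps, $\ph$ grows by at most $8\gamma_j^2$, according to \eqref{quad}.

Fix $s\in[\delta,d]$ and divide $E$ into groups from left to right. A new group begins at the first point where $\ph$ exceeds its value at the beginning of the current group by more than $s^2$. Between two successive beginnings, the increments $\Delta\ph$ across the gaps satisfy $\sum\min\{1,\Delta\ph/s^2\}\ge1$. Hence the number of groups is at most
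\[
H(s)=4+\sum_j\min\{1,8\gamma_j^2/s^2\}.
\]
By (C3), each group has diameter at most $\om(s^2)$. So it contains at most $1+\om(s^2)/\delta\le9\om(s^2)/\delta$ points. It follows that $N/4\le9H(s)\om(s^2)/\delta$, that is,
\[
\frac1{\om(s^2)}\le\frac{36H(s)}d .
\]
Finally, $\int_0^dH(s)\,ds\le4d+2\sqrt8\,\sum_j\gamma_j<10d$. This proves \eqref{360}.

\smallskip
3) {\em We iterate.}
Put $d_0=1$. Given $d_j$, let $d_{j+1}$ be the largest number $2^{-k}<d_j$ for which $\int_{d_{j+1}}^{d_j}ds/\om(s^2)>360$, and stop if there is none. By \eqref{basic}, the integral over any interval $[2^{-k},2^{1-k}]$ is at most $2$. Hence the integral over $[d_{j+1},d_j]$ is at most $362$, and $d_j/d_{j+1}\ge4$. By step 2 and induction, there is a square of side $d_j$ with $m\ge2^j$.

Let $J$ be the last index with $d_J\ge d_*$. Then the left side of \eqref{scale} is at most $362(J+1)$. By step 1 there is a cell of size $d_J$ with rates $1$ and at least $2^J$. In the original variables it has size $rd_J\ge r_*$ and rates $\alpha'=\alpha/2$, $\beta'\ge2^J\beta$. Together with \eqref{scale}, this proves (ii).
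\end{proof}

Repeated use of the same lemma shows that the rates cannot be too large.

\begin{lemma}\label{lem3}
Let $\om_1\le\om_2$. If a crossing system has a cell of size at least $r$ whose rates have product $P$, then
\[
\int_0^r\frac{ds}{\om_2(s^2)}\le\frac{8000}{\sqrt P}.
\]
\end{lemma}
\begin{proof}
The system is also a crossing system for $(\om_2,\om_2)$. So is the system obtained by exchanging the two families and replacing $x$, $\xi$ by $-x$, $-\xi$. Hence Lemma \ref{lem2}(ii) holds with $\om_2$ in place of $\om_1$ and with $\max\{\alpha,\beta\}$ in place of the factor $\alpha$ before the integral.

Assume that the conclusion fails. Since $2172\sum_{j\ge0}2^{-j/2}<8000$, there are numbers $r=r_0>r_1>\dots$ with a positive limit $r_\infty$ such that
\[
\int_{r_{j+1}}^{r_j}\frac{ds}{\om_2(s^2)}=\frac{2172}{\sqrt{2^jP}} .
\]
Suppose that a cell of size at least $r_j$ has product of rates at least $2^jP$. Then its larger rate is at least $\sqrt{2^jP}$. Because $2172=3\cdot724$, Lemma \ref{lem2} gives a cell of size at least $r_{j+1}$ with product of rates at least $2^{j+1}P$. By induction such cells exist for all $j$. Their areas are at least $2^jPr_\infty^2$, which is impossible inside $A_0\times B_0$.
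\end{proof}

We turn to the examples. They exist under the following two conditions, in which $K$, $c$, $C$ are positive constants:
\begin{gather}
s\le K\om_1(s^2),\qquad0<s\le1,\label{A}\\
\int_0^r\frac{ds}{\om_2(s^2)}\le C\exp\Big(-c\int_r^1\frac{ds}{\om_1(s^2)}\Big),\qquad0<r\le1.\label{B}
\end{gather}

\begin{lemma}\label{lem4}
If \eqref{A} and \eqref{B} hold, then there are numbers $1=r_0>r_1>\dots>0$ and a constant $C_1$ such that, for all $k\ge0$,
\begin{equation}\label{rk}
\sum_{j\ge k}2^{j-k}r_j\le C_1\om_1(r_k^2),\qquad2^{-k}\le C_1\om_2(r_k^2).
\end{equation}
\end{lemma}
\begin{proof}
Decreasing $c$, we may assume that $cK\le1$. For $0<r\le1$ put
\[
h(r)=\exp\Big(-c\int_r^1\frac{ds}{\om_1(s^2)}\Big),\qquad
\Lambda(r)=\frac{h(r)}{\om_1(r^2)}+\frac1{\om_2(r^2)} .
\]
The first term of $\Lambda$ equals $h'/c$. Hence, by \eqref{B},
\begin{equation}\label{intL}
\int_0^r\Lambda(s)\,ds\le(c^{-1}+C)h(r)\le(c^{-1}+C)\Lambda(r)\om_1(r^2).
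\end{equation}
If $r\le r'\le1$, then \eqref{A} gives
\[
\int_r^{r'}\frac{ds}{\om_1(s^2)}\le\int_0^{K\om_1(r'^2)}\frac{ds}{\max\{\om_1(r^2),s/K\}}=K+K\log\frac{\om_1(r'^2)}{\om_1(r^2)} .
\]
Therefore $h(r')/h(r)\le e\,\om_1(r'^2)/\om_1(r^2)$, and so $\Lambda(r')\le e\Lambda(r)$.

The function $\Lambda$ is continuous and tends to infinity at $0$. Let $r_k$ be the largest solution of $\Lambda(r)=2^k\Lambda(1)$ in $(0,1]$. This sequence strictly decreases. The second inequality in \eqref{rk} follows from $\Lambda(r_k)\ge1/\om_2(r_k^2)$. For $s\le r_j$ we have $2^j\le e\Lambda(s)/\Lambda(1)$. Consequently
\[
\sum_{j\ge k}2^jr_j=\int_0^{r_k}\sum_{j\ge k,\ r_j\ge s}2^j\,ds\le\frac{2e}{\Lambda(1)}\int_0^{r_k}\Lambda(s)\,ds ,
\]
and \eqref{intL} yields the first inequality.
\end{proof}

\begin{lemma}\label{lem5}
Let $\om_1\le\om_2$ satisfy \eqref{A} and \eqref{B}. Then there are strictly pseudoconvex functions $f_i\in C^{\om_i}(\R^n)$, $i=1,2$, with the same splittings, with connected level sets and without minimizers, for which local equivalence fails at the origin.
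\end{lemma}
\begin{proof}
1) {\em We construct two functions of one variable.}
Take $r_k$ from Lemma \ref{lem4} and put $\ell_k=\sum_{j\ge k}2^{j-k}r_j^2$. Then $\ell_k=2\ell_{k+1}+r_k^2$ and $2^k\ell_k\to0$. Start from $[0,\ell_0]$, and from each of the $2^k$ intervals of generation $k$ remove the open middle interval of length $r_k^2$. We obtain a Cantor set $\Gamma$ of measure zero.

Let $\kappa:\R\to[0,1]$ be its Cantor function. It is continuous, nondecreasing and locally constant off $\Gamma$, and it grows by $2^{-k}$ on each interval of generation $k$. Define
\[
\sigma(y)=\sqrt{\operatorname{dist}(y,\Gamma)},\qquad\Psi_1(y)=\int_0^y\frac{dt}{\sigma(t)},\qquad\Psi_2=\Psi_1+\kappa .
\]
The integral of $1/\sigma$ over an interval of length $\lambda$ whose interior misses $\Gamma$ is at most $3\sqrt\lambda$. By \eqref{rk}, its integral over an interval of generation $k$ is at most $3C_1\om_1(r_k^2)$. In particular, $\Psi_1$ and $\Psi_2$ are finite. They are increasing homeomorphisms of $\R$ that fix $0$.

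Consider an interval of length $\lambda\in(0,1)$, and choose $k$ with $r_k^2\le\lambda<r_{k-1}^2$. The interval meets at most one interval of generation $k$. So the increments of $\Psi_1$ and $\kappa$ on it are at most $3C_1\om_1(\lambda)+6\sqrt\lambda$ and $C_1\om_2(\lambda)$, respectively. In view of \eqref{A}, we have $\Psi_i\in C^{\om_i}(\R)$.

\smallskip
2) {\em The inverse functions $\ph_i=\Psi_i^{-1}$ both satisfy $\ph_i'=\sigma\circ\ph_i$, and $\ph_i'$ is $\frac12$-Lipschitz.}
The equation is clear at points $s$ with $\ph_i(s)\notin\Gamma$. If $y=\ph_i(s)\in\Gamma$, then $|\Psi_i(y')-\Psi_i(y)|\ge2\sqrt{|y'-y|}$ for all $y'$, so $\ph_i'(s)=0=\sigma(y)$. Further, $\sigma$ vanishes on $\Gamma$, and $|\sigma'|=1/(2\sigma)$ on the complementary intervals, except at their midpoints. Hence
\[
|\sigma(y')-\sigma(y)|\le\tfrac12|\Psi_1(y')-\Psi_1(y)|\le\tfrac12|\Psi_i(y')-\Psi_i(y)| ,
\]
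which is the Lipschitz bound.

\smallskip
3) {\em The required functions are}
\[
f_i(w,y)=w_1-\Psi_i(y-|w|^2),\qquad(w,y)\in\R^{n-1}\times\R .
\]
By step 1, $f_i\in C^{\om_i}(\R^n)$. Fix a point $z=(w,y)$, let $a=f_i(z)$, and put
\[
H(w',y')=y'-|w'|^2-\ph_i(w_1'-a).
\]
This function has the sign of $a-f_i$. In particular, the level set through $z$ is a graph, and so it is connected. By step 2, $H$ is continuously differentiable, and it is strictly concave on every line along which $w'$ varies. Its gradient at $z$ is
\[
\nu(z)=\big(-2w-\sigma(y-|w|^2)e_1,\ 1\big),
\]
where $e_1$ is the first basis vector of $\R^{n-1}$. Thus $D_{f_i}(z)=\{v\mid\langle\nu(z),v\rangle>0\}$. This cone is nonempty and does not depend on $i$.

Let $z'\ne z$ and $f_i(z')\le a$, so that $H(z')\ge0=H(z)$. Then the number $\lambda=\langle\nu(z),z'-z\rangle$ is positive. This follows from strict concavity if $w'\ne w$, and from $\lambda=y'-y=H(z')$ if $w'=w$. Let $z(t)=z+t(z'-z)$, and denote its first coordinate by $w_1(t)$. For small $t>0$ we have $f_i(z(t))<a$ and
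\[
\lambda t+o(t)=H(z(t))=\ph_i\big(w_1(t)-f_i(z(t))\big)-\ph_i\big(w_1(t)-a\big)\le M\big(a-f_i(z(t))\big),
\]
where $M>0$ is a local Lipschitz constant of $\ph_i$. Hence $f_i$ is strictly pseudoconvex. By Proposition \ref{pr1}, $f_1$ and $f_2$ have the same splittings.

Finally, both functions vanish at the origin. The points $(se_1,s^2+\ph_1(s))$ tend to the origin as $s\to+0$. At these points $f_1=0$, whereas $f_2=-\kappa(\ph_1(s))<0$.
\end{proof}

\begin{theorem}\label{th1}
Let $\Omega\subseteq\R^n$, $n\ge2$, be a nonempty open convex set, and let $\om_1\le\om_2$ be moduli. The pair $(\om_1,\om_2)$ fails to be determining if and only if \eqref{A} and \eqref{B} hold for some positive constants $K$, $c$, $C$. In that case the two inequivalent functions can be chosen strictly pseudoconvex.
\end{theorem}
\begin{proof}
If \eqref{A} and \eqref{B} hold, translate $\Omega$ so that it contains the origin, and restrict to it the functions of Lemma \ref{lem5}.

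Conversely, suppose that the pair is not determining. By Lemma \ref{lem1} it has a crossing system. Since $\xi$ is bounded, $A_0\times B_0$ is a cell of some size $r_0\ge1$. Let $\alpha$, $\beta$ be its rates. Lemma \ref{lem2}(i) gives \eqref{A}. For $r\in(0,1]$, Lemma \ref{lem2}(ii) gives a cell of size at least $r$ whose product of rates satisfies
\[
P\ge\frac{\alpha\beta}4\exp\Big(\frac{\alpha\log2}{724}\int_r^1\frac{ds}{\om_1(s^2)}\Big).
\]
Now Lemma \ref{lem3} gives \eqref{B}, with $C=16000/\sqrt{\alpha\beta}$ and $c=\alpha\log2/1448$.
\end{proof}

In the proof of necessity, pseudoconvexity was used only through \eqref{ssq} and the convexity of the sublevel sets. So the same criterion holds for continuous semistrictly quasiconvex functions with $D_f=D_g$. We do not characterize the determining pairs in which neither modulus is dominated by a multiple of the other.

\section{Applications of the criterion}

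We first evaluate the conditions of Theorem \ref{th1} for some classes of moduli, and then pass from local to global equivalence. Only the behavior of a modulus near zero, up to a constant factor, matters. We therefore specify moduli for small $t$ only, and write $L=\log(1/t)$.

\begin{theorem}\label{th2}
The pair $(\om,\om)$ is determining if and only if
\[
\int_0^1\frac{dt}{\sqrt t\,\om(t)}=\infty .
\]
In particular, for $\om(t)=\sqrt t\,L^p$ it is determining if and only if $p\le1$.
\end{theorem}
\begin{proof}
The integral equals $2\int_0^1ds/\om(s^2)$. If it diverges, then \eqref{B} fails. If it converges, then both integrals in \eqref{B} are bounded, so \eqref{B} holds for large $C$. In that case \eqref{A} holds as well, because $r/\om(r^2)\le\int_0^rds/\om(s^2)$.
\end{proof}

When one function is more regular than Theorem \ref{th2} requires, the other may be much less regular.

\begin{theorem}\label{th3}
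\begin{enumerate}
\item[(i)] For $q\ge1$, the pair $(\sqrt t\,L,\ \sqrt t\,L^q)$ is determining iff $q=1$.
\item[(ii)] For $0\le p<1$ and $0<q<1$, the pair $(\sqrt t\,L^p,\ \sqrt t\,\exp(L^q))$ is determining iff $p+q<1$.
\item[(iii)] No pair $(\sqrt t,\,t^\gamma)$ with $0<\gamma<1/2$ is determining. However, pseudoconvex functions $f$, $g$ with the same splittings are locally equivalent if $f$ is locally H\"older of order $1/2$ and $g$ is locally H\"older of every order $\gamma<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{A} holds in all cases. Put
\[
J_1(r)=\int_r^1\frac{ds}{\om_1(s^2)},\qquad J_2(r)=\int_0^r\frac{ds}{\om_2(s^2)},\qquad u=\log\frac1r .
\]
Condition \eqref{B} says that $J_2$ is finite and $J_1=O(\log(1/J_2))$ as $r\to0$.

In (i), $J_1$ is of order $\log u$, while $J_2$ is infinite for $q=1$ and of order $u^{1-q}$ for $q>1$. In (ii), $J_1$ is of order $u^{1-p}$ and $\log(1/J_2)$ is of order $u^q$. For the pair $(\sqrt t,t^\gamma)$ both quantities are of order $u$.

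For the last claim, restrict $f$ and $g$ to an open ball with closure in $\Omega$. A point of the ball that is not a global minimizer is not a minimizer on the ball, by \eqref{ssq}. Let $C_\gamma$ be the H\"older constants of $g$ on the ball, and put
\[
\om_1(t)=\sqrt t,\qquad\om_2(t)=\sqrt t+\inf_{0<\gamma<1/2}C_\gamma t^\gamma .
\]
For every $\gamma<1/2$ and $r\le1$ we have $J_2(r)\ge r/\om_2(r^2)\ge r^{1-2\gamma}/(1+C_\gamma)$. Condition \eqref{B} would require $J_2(r)\le Cr^c$. So it fails, and Theorem \ref{th1} applies.
\end{proof}

\begin{theorem}\label{th4}
Let $(\om_1,\om_2)$ be determining, and let the pseudoconvex functions $f\in C^{\om_1}(\Omega)$, $g\in C^{\om_2}(\Omega)$ have the same minimizers on every closed segment. Suppose that the level sets of $f$ are connected, which holds in particular if its sublevel sets are compact. Then $g=\theta\circ f$ for a strictly increasing function $\theta:f(\Omega)\to\R$.
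\end{theorem}
\begin{proof}
By Proposition \ref{pr1}, the functions have the same splittings and the same global minimizers. By local equivalence, $g$ is locally constant on every nonminimal level set of $f$. Hence it is constant on all level sets, and $g=\theta\circ f$ for some function $\theta$.

Let $f(z')<f(z)$, and let $\hat z$ be a common minimizer of $f$ and $g$ on $[z,z']$. The point $z$ is not such a minimizer, so $g(\hat z)<g(z)$. Since $f(\hat z)\le f(z')<f(z)$, there is $z''\in[\hat z,z)$ with $f(z'')=f(z')$. By \eqref{ssq}, $g(z')=g(z'')<g(z)$. Thus $\theta$ is strictly increasing.

Suppose finally that the sublevel sets are compact. The set of minimizers is convex. For any larger value $a$, the set $\{f\le a\}$ is a convex body. Each of its interior points lies strictly between a point where $f<a$ and a point where $f\le a$. By \eqref{ssq} and the convexity of the sublevel sets, $f<a$ there. So $\{f=a\}$ is the boundary of the body, which is connected for $n\ge2$.
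\end{proof}

The functions in Lemma \ref{lem5} have connected level sets. Hence on $\R^n$ the criterion of Theorem \ref{th1} is also exact for global determination among functions with connected level sets.

\end{document}
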